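# Subspace Learning from Extremely Compressed and Mostly Corrupted Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a $k$-dimensional subspace of $\mathbb R^d$ from $m$ random linear measurements of each of $n$ vectors, when only a fraction $\alpha$ of the vectors lie in the subspace and an adversary writes the measurements of the others. For fixed $k<m$ we find a sharp threshold at $\alpha=k/(m+k-1)$. Above it, a polynomial-time algorithm uses $O(d)$ vectors to produce a constant-size list that contains the subspace to any fixed accuracy. Below it, low-degree polynomial tests cannot even detect the subspace until $n$ is nearly $d^2$. With $k+1$ measurements per vector, an honest majority is necessary and sufficient for a unique answer. When $\alpha>k/m$, a second algorithm, polynomial in all parameters, reaches the noise level from nearly linearly many vectors with no conditioning assumption. With polynomially many vectors, it also gives a prediction guarantee under every sensing distribution.

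## 1 Introduction

Many procedures in signal processing begin by finding a subspace that contains, or nearly contains, the columns $x_1,\dots,x_n\in\mathbb R^d$ of a data matrix. Krishnamurthy, Azizyan and Singh [1] showed that a constant number of measurements per column is enough, provided that each column has its own random projection. They asked for the fundamental limits of this model. For clean data, much is now known about the error rates, both in compressive covariance estimation [2] and in the closely related problem of multi-task regression [3].

The estimator of [1] is an average over columns, so one false report can move it anywhere. For uncompressed data this difficulty is well understood. Hardt and Moitra [4] recover a $k$-dimensional subspace that holds more than a fraction $k/d$ of the points, under a general position condition, and give evidence of hardness below that fraction. Tyler's M-estimator has the same threshold [5, 6]. These methods rely on linear dependencies among the points, and compression hides those dependencies. Any $\lfloor d/m\rfloor$ reports of $m$ measurements, true or false, are consistent with a single vector.

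Existing robust methods for partly observed columns allow a small corrupted fraction [7, 8], or need on the order of $d$ measurements per column [9]. The closest work with a corrupted majority is list-decodable regression from batches. There all honest columns are *equal*, although the adversary may also alter sensing vectors. Das et al. [10] use $\tilde O(1/\alpha)$ measurements per column when a fraction $\alpha$ is honest. Diakonikolas et al. [11] use $O_c(\alpha^{-c})$ measurements and $d^{O(1/c)}$ columns.

We determine how much corruption a given number of measurements can tolerate, at every rank, when the number of columns is linear in $d$. The threshold is
$$\alpha^*=\frac{k}{m+k-1}.$$
The positive side is an algorithm and the negative side is a bound against low-degree tests. We also show that once $\alpha>k/m$, high precision costs only logarithmic factors. This second condition is the one in [4], with the number of measurements in place of the ambient dimension.

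Two applications motivate the model. In the sensor network of [1], some sensors may fail or be compromised, and our results say how many measurements each one must take to compensate. In multi-task learning, a column is the parameter of one task and a measurement is one labeled example. There the results allow a shared representation to be learned from very small tasks, most of which may be unrelated to it.

## 2 Results

Let $1\le k<m\le d$, and let $U$ be a $k$-dimensional subspace with projection $\Pi$. We write $\Pi_V$ for the projection onto a subspace $V$, and $\|\cdot\|$ for the Euclidean or spectral norm. The data arise in three stages.

1. A set $\mathcal I\subseteq[n]$ of at least $\alpha n$ **inliers** is fixed, with vectors $x_t\in U$ of norm at most one.
2. Sensing matrices $A_1,\dots,A_n\in\mathbb R^{d\times m}$ are drawn i.i.d.
3. An adversary who sees everything writes reports $y_t\in\mathbb R^m$, subject only to $\|y_t-A_t^Tx_t\|\le\sigma$ for $t\in\mathcal I$.

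The learner sees the pairs $(A_t,y_t)$ and knows the numerical parameters. *Gaussian sensing* means that the entries of $A_t$ are independent standard normals. Without noise, this is equivalent to the uniformly random projections of [1]. Running time counts real arithmetic operations and symmetric eigendecompositions.

The inliers are **$(\alpha,\gamma)$-spread** if, for every unit $u\in U$, at least $\alpha n$ of them satisfy $|\langle u,x_t\rangle|>\gamma\|x_t\|$. The margin $\gamma$ plays the role of an eigengap. It enters through the following observation. For any subspace $V$, a top right singular vector $u\in U$ of $(I-\Pi_V)\Pi$ satisfies
$$\operatorname{dist}(x,V)\ge\|(I-\Pi_V)\Pi\|\,|\langle u,x\rangle|\qquad\text{for all }x\in U.\tag{1}$$

Our first algorithm enlarges a subspace $W$ in rounds. Each round listens only to the sensors that are almost blind to $W$. These sensors spend all $m$ measurements on what is still unknown, and the adversary cannot choose which sensors they are. Let $\hat y_t=y_t/\|y_t\|$, or any unit vector if $y_t=0$.

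> **Algorithm 1.** Parameters $\zeta,J,c_0,R$. Set $W=\{0\}$ and repeat $R$ times:
>
> 1. Let $S=\{t:\|A_t^T\Pi_W\|\le\zeta\}$ and $g_t=(I-\Pi_W)A_t\hat y_t$.
> 2. Compute the top $J$ unit eigenvectors of $\sum_{t\in S}g_tg_t^T$.
> 3. Round their coordinates toward zero to multiples of $c_0/\sqrt d$, and add the resulting vectors to $W$.
>
> **Output:** a net of the $k$-dimensional subspaces of $W$.

Our main result is the following.

**Theorem 1.** *Assume Gaussian sensing and $\sigma=0$. Fix $k<m$ and let $\alpha^*=k/(m+k-1)$.*

*(a) Fix $\alpha>\alpha^*$ and $\gamma,\epsilon>0$. There is a constant $C$, independent of $d$, with the following property. If $n\ge Cd$ and the inliers are $(\alpha,\gamma)$-spread, then with probability at least $1-e^{-d}$ Algorithm 1 returns in polynomial time at most $C$ subspaces, one of which satisfies $\|\Pi_V-\Pi\|\le\epsilon$. If $\alpha>1/2$, such a subspace can be selected from the list in polynomial time.*

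*(b) Fix $\alpha<\alpha^*$. Let $d\to\infty$ with $n\ge d$, $D\ge1$ and $nD^2=o(d^2)$. There are a constant $\gamma>0$ and two laws $\mathbb P,\mathbb Q$ for the data. Up to total variation $o(1)$, $\mathbb P$ is a mixture of $(\alpha,\gamma)$-spread instances. Under $\mathbb Q$ the reports are independent of the sensing matrices. Uniformly over polynomials $f$ of degree at most $D$ in the sensing matrices, whose coefficients are arbitrary square-integrable functions of the reports,*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

The constant in part (a) grows quickly with $m$, $1/\gamma$ and $1/\epsilon$. Our second algorithm avoids this by maintaining a positive definite $d\times d$ matrix $\Gamma$ and back-projecting in the geometry that it defines. Given parameters $\nu,\beta,\kappa$, put
$$\tau=\beta/d,\qquad\lambda=\sigma^2/\beta^2,\qquad s=\beta/(8\kappa),$$
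$$K_A=\lambda I+A^T\Gamma A,\qquad P_A=AK_A^{-1}A^T,\qquad\bar P=\mathbb EP_A.$$
Note that $0\preceq P_A\preceq\Gamma^{-1}$. Write $K_t,P_t$ when $A=A_t$. Using a reference sample $A'_1,\dots,A'_N$ from the sensing distribution, define
$$q_t=y_t^TK_t^{-1}y_t,\qquad z_t=\frac{A_tK_t^{-1}y_t}{\sqrt{1+q_t}},$$
$$G=\frac1n\sum_tz_tz_t^T,\qquad h=\frac1n\sum_t\frac{q_t}{1+q_t},\qquad B=\frac1N\sum_iP_{A'_i}+\tau I.$$
All of these depend on the current $\Gamma$.

> **Algorithm 2.** Set $\Gamma=I$ and replace by zero every report with $q_t>4$. Then repeatedly make the first applicable move:
>
> 1. *Inflate.* If some $v$ has $v^T\Gamma^{-1}v=1$ and $v^TBv<\tau/4$, set $\Gamma\leftarrow\Gamma+vv^T$.
> 2. *Shrink.* If $\operatorname{tr}(B\Gamma)>(1+\beta)(\nu h+2\beta)$, set $\Gamma\leftarrow\Gamma/(1+\beta)$.
> 3. *Grow.* If some $v$ has $v^TBv=1$ and $\nu\,v^TGv>1+3\nu\beta$, set $\Gamma\leftarrow\Gamma+svv^T$.
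>
> **Output:** $\Gamma$, once no move applies.

Each $v$ is an extreme generalized eigenvector, chosen by a fixed rule. The rank-one updates are rounded as described in the proof. In the next two theorems, $\sigma,\eta,\delta\in(0,1/2]$ and $L=\log(d/(\sigma\delta))$. Neither assumes that the inliers are spread.

**Theorem 2.** *Assume Gaussian sensing, $\alpha>k/m$ and $n\ge\operatorname{poly}(m/\eta)\,dL^2$. With probability at least $1-\delta$, Algorithm 2 stops in time $\operatorname{poly}(n)$, and the span $W$ of the top $m-1$ eigenvectors of $\Gamma$ satisfies*
$$\#\big\{t\in\mathcal I:\operatorname{dist}(x_t,W)>\operatorname{poly}(m/\eta)\,\sigma\big\}\le\Big(\frac{k(1-\alpha)}{m-k}+\eta\Big)n.\tag{2}$$

**Theorem 3.** *Let the columns of each $A_t$ be i.i.d. from an arbitrary unknown distribution $\mathcal D$ on the unit ball. Assume $\alpha>k/m$ and $n\ge\operatorname{poly}(m/\eta)\,d^3L^2$. With probability at least $1-\delta$, Algorithm 2 yields in time $\operatorname{poly}(n)$ estimates $\hat x_t$ with*
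$$\frac1{\alpha n}\sum_{t\in\mathcal I}\Pr_{a\sim\mathcal D}\Big(|\langle a,\hat x_t-x_t\rangle|\le\operatorname{poly}(m/\eta)\,\sigma\Big)\ge\Big(1-\sqrt{\frac k{\alpha m}}\Big)^2-\eta.$$

We comment on these statements before proving them.

The value of $\alpha^*$ has a simple origin. The mean of $\|\Pi A_t\hat y_t\|^2$ is $m+k-1$ for an inlier and $k$ for a report independent of $A_t$, and the adversary can make it zero. So the inliers can be masked exactly when $\alpha(m+k-1)\le k$. For $m=k+1$ we get $\alpha^*=1/2$ at every rank. No method can give a unique answer for $\alpha\le1/2$, since the outliers may imitate a second subspace.

Part (b) concerns a restricted class of tests. Jia and Vijayaraghavan [12] show that low-degree bounds can mispredict the difficulty of uncompressed subspace recovery. Their algorithm finds small linear dependencies, which are not visible here, but we do not claim hardness for all algorithms.

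Equation (2) says that each outlier can hide at most $k/(m-k)$ inliers, up to the slack $\eta n$. Suppose that for every unit $u\in U$, the number of inliers with $|\langle u,x_t\rangle|\ge\gamma$ exceeds the right side of (2). Then (1) gives
$$\|(I-\Pi_W)\Pi\|\le\operatorname{poly}(m/\eta)\,\sigma/\gamma.$$
For $m=k+1$, the left side equals $\|\Pi_W-\Pi\|$. For exact data we may choose $\sigma$ freely, so accuracy and conditioning affect $n$ only through logarithms. Theorem 2 needs at most $k-1$ more measurements than Theorem 1, and the two thresholds agree when $k=1$.

Theorem 3 covers missing data, with no incoherence assumption, as well as compressive measurements. It gives a guarantee common to the two sampling models contrasted in [1].

Several ingredients come from earlier work. Enlarging a subspace by conditional moments is a technique from multi-index learning [13, 14]. The potential behind Algorithm 2 is a regularized, compressed form of the multivariate $t$ objective [15]. Its stopping condition resembles radial isotropic position [4], which has also been computed by local updates [16]. The lower bound uses moment matching as in [17, 18], within the low-degree framework of [19].

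The concentration steps below use the following form of Bernstein's inequality.

**Theorem 4** ([20, Corollary 2.11]). *Let $X_1,\dots,X_n$ be independent, with $\mathbb E|X_t|^p\le p!\,\kappa^{p-1}$ for all integers $p\ge2$. For $0<z\le1$,*
$$\Pr\Big(\Big|\frac1n\sum_t(X_t-\mathbb EX_t)\Big|>z\Big)\le2e^{-nz^2/(6\kappa)}.$$

### Proof of Theorem 1(a)

Only the $\hat y_t$ are used, so we may treat zero inliers as outliers and assume $\|x_t\|=1$. Constants in this proof may depend on $k,m,\alpha,\gamma,\epsilon$.

Put $\eta=\min\{1,\alpha/\alpha^*-1\}$. Fix a small $\epsilon_0\le\min\{\epsilon,1\}/2$ and let $\epsilon_1=\gamma\epsilon_0$. Choose $J$ so that
$$(\sqrt J+\sqrt m)^2+1\le(1+\eta/8)J.$$
Set $c_0=\sqrt\eta/(6J)$ and take an integer $R>k^3/(c_0\epsilon_1)^2$. If $d\le J$ we simply take $W=\mathbb R^d$.

By a volume bound, the unit ball contains $e^{O(d)}$ points of the rounding lattice. So $W$ always belongs to a fixed family of $e^{O(d)}$ subspaces of dimension at most $JR$. Fix a member of this family. The probability $\pi=\Pr(t\in S)$ is bounded below by a constant, and the event $t\in S$ is independent of $(I-\Pi_W)A_t$. Let
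$$M=\frac1{\pi n}\sum_{t\in S}g_tg_t^T.$$

*The adversary can create only a few large eigenvalues.* For $Q\in\mathbb R^{d\times J}$ with $\|Q\|\le1$, and for any reports,
$$\operatorname{tr}(Q^TMQ)\le\frac1{\pi n}\sum_{t\in S}\|Q^T(I-\Pi_W)A_t\|^2.$$
The right side has mean at most $(\sqrt J+\sqrt m)^2+1$, by the standard bound on the norm of a Gaussian matrix. Its square root is a seminorm in $Q$. Its supremum is therefore controlled, up to any fixed factor above one, by a net of size $e^{O(d)}$. Theorem 4 gives, except with probability $e^{O(d)-\Omega(n)}$,
$$\sum_{j\le J}\lambda_j(M)\le(1+\eta/4)J.\tag{3}$$

*An unlearned direction has a large Rayleigh quotient.* Suppose $\|(I-\Pi_W)\Pi\|\ge\epsilon_0$. Let $e_t=(I-\Pi_W)x_t$ and $\mathcal F=\{t\in\mathcal I:\|e_t\|\ge\epsilon_1\}$. By (1), $p=|\mathcal F|/n\ge\alpha$.

Write $\hat e_t=e_t/\|e_t\|$. The matrix $n^{-1}\sum_{\mathcal F}\hat e_t\hat e_t^T$ has trace $p$ and rank at most $k$. Let $u'$ be its top unit eigenvector, with eigenvalue $\mu\ge p/k$. Then $u'=(I-\Pi_W)u$, where
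$$u=\frac1{\mu n}\sum_{t\in\mathcal F}\frac{\langle\hat e_t,u'\rangle}{\|e_t\|}\,x_t\in U,\qquad\|u\|\le k/\epsilon_1.$$

For $t\in\mathcal F$, let $\chi_t=\|A_t^T\hat e_t\|$ and $y_t^0=A_t^T\hat e_t/\chi_t$. Splitting $A_t$ along $\hat e_t$ and its orthogonal complement shows that
$$\mathbb E\langle u',A_ty_t^0\rangle^2=1+(m-1)\langle u',\hat e_t\rangle^2.$$
On the event $t\in S$ we have $\|\hat y_t-y_t^0\|\le2\min\{1,\zeta/(\epsilon_1\chi_t)\}$. Replacing $y_t^0$ by $\hat y_t$ changes the squared inner product by at most $2\|A_t^Tu'\|^2\|\hat y_t-y_t^0\|$. By Cauchy–Schwarz, the conditional mean of this change tends to zero with $\zeta$, uniformly in $W$ and $t$. Choose $\zeta$ so that it is at most $\eta/4$.

The terms with $t\in\mathcal F$ then contribute to $u'^TMu'$ a sum with mean at least
$$p+(m-1)p/k-\eta/4=p/\alpha^*-\eta/4\ge1+3\eta/4.$$
All other terms are nonnegative. Hence, except with probability $e^{-\Omega(n)}$,
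$$u'^TMu'\ge1+\eta/2.\tag{4}$$
For $n\ge Cd$, a union bound makes both conclusions hold throughout the family.

*Each round makes progress.* Let $Q$ hold the top $J$ eigenvectors of $M$. By (3) and (4),
$$1+\eta/2\le2J\|Q^Tu'\|^2+1+\eta/4.$$
So one eigenvector has inner product at least $2c_0$ with $u'$ in absolute value, and at least $c_0$ after rounding. Project the rounded vector off $W$ and normalize it to get $w$. Then $|\langle w,u\rangle|=|\langle w,u'\rangle|\ge c_0$, so the round increases $\operatorname{tr}(\Pi\Pi_W)$ by at least $(c_0\epsilon_1/k)^2$.

This trace never exceeds $k$, so after $R$ rounds $\|(I-\Pi_W)\Pi\|<\epsilon_0$. An $\epsilon_0$-net of the $k$-dimensional subspaces of $W$ has constant size and contains a subspace within $2\epsilon_0$ of $U$.

*Selection.* Say that report $t$ supports $V$ if $\operatorname{dist}(\hat y_t,A_t^TV)\le\sqrt{\epsilon_0}$. For an inlier, $\operatorname{dist}(y_t,A_t^TV)$ has the law of $\operatorname{dist}(x_t,V)\chi_{m-k}$, and $\|y_t\|$ has the law $\chi_m$. As $\epsilon_0\to0$, each inlier therefore supports a candidate within $2\epsilon_0$ of $U$ with probability tending to one.

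If instead $\|\Pi_V-\Pi\|>\epsilon$, then by (1) at least $\alpha n$ inliers are at distance at least $\gamma\epsilon$ from $V$. Each of them supports $V$ with probability tending to zero. Let $\alpha>1/2$ and take $\epsilon_0$ small. Theorem 4 and a union bound over the $e^{O(d)}$ possible candidates show that some candidate has majority support, and that every such candidate is within $\epsilon$ of $U$. ∎

### Proof of Theorem 1(b)

Identify $U$ with a uniformly random orthonormal $d\times k$ matrix. Given $U$, we generate the pairs $(A,y)$ independently. Put $Z=U^TA$.

With probability $\alpha^*$, call the report *aligned*, draw $g$ uniformly from the unit sphere of $\mathbb R^k$, and set $\hat y=Z^Tg/\chi$, where $\chi=\|Z^Tg\|$. Otherwise draw $\hat y$ uniformly from the unit sphere of $\ker Z$.

We choose the length of $y$ so that it carries no information. Fix $\alpha'\in(\alpha,\alpha^*)$, let $b=2\log d$, and define $\ell$ by $\alpha^*\ell/(\ell+2b)=\alpha'$. Draw $\rho$ independently and uniformly from $[-\ell-b,b)$. For an aligned report, let $\log\|y\|$ be $\rho+\log\chi$, reduced into this interval modulo its length. Otherwise let $\log\|y\|=\rho$. Then $\|y\|$ is independent of $(Z,\hat y)$. This defines $\mathbb P$.

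Declare as inliers the aligned reports with $\rho\in[-\ell,0]$, and give them the vectors $x=e^\rho Ug$. These choices are independent of the sensing matrices. An inlier has $y=A^Tx$ unless $|\log\chi|\ge b$. That event has probability $O(d^{-4})$ because $m\ge2$, so all inlier reports are exact with probability $1-o(1)$. Each report is an inlier with probability $\alpha'$. For small $\gamma$, the uniform law of large numbers for half-spaces in $\mathbb R^k$ shows that the inliers are $(\alpha,\gamma)$-spread with probability $1-o(1)$.

The law of $(Z,\hat y)$ is invariant under $(Z,\hat y)\mapsto(O_1ZO_2^T,O_2\hat y)$ for orthogonal $O_1,O_2$. So the odd moments of $Z$ given $y$ vanish, and for constants $c_1,c_2$,
$$\mathbb E[Z_{ia}Z_{jb}\mid y]=\delta_{ij}\big(c_1\hat y_a\hat y_b+c_2(\delta_{ab}-\hat y_a\hat y_b)\big).$$
For an aligned report, $Z\hat y=\chi g+(I-gg^T)Z\hat y$ has mean squared length $m+k-1$. For any other report, $Z\hat y=0$. Thus $kc_1=\alpha^*(m+k-1)=k$. Since $\mathbb E\|Z\|_F^2=km$, also $c_2=1$.

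Given $y$, the matrix $Z$ therefore has the same first three moments as a standard Gaussian matrix. Let $\mathbb Q$ have the same marginals as $\mathbb P$, with the reports independent of the matrices. Appendix B shows that, for a constant $C$ depending on $k,m$,
$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le\operatorname{Var}_{\mathbb Q}f\cdot\sum_{j=4}^D\Big(Cn^{1/4}\sqrt{D/d}\Big)^j.\tag{5}$$
The sum is $o(1)$. ∎

### Proof of Theorems 2 and 3

Put $\bar B=\bar P+\tau I$, and call $\Gamma$ **regular** if $\bar B\succeq\frac\tau8\Gamma^{-1}$. We choose $1\le\kappa\le8/\tau$ so that, for every regular $\Gamma$,
$$v^T\bar Bv\le1\quad\Longrightarrow\quad\mathbb E(v^TP_Av)^p\le p!\,\kappa^{p-1}\quad\text{for all integers }p\ge2.\tag{6}$$
Since $P_A\preceq\Gamma^{-1}$, the value $\kappa=8/\tau$ works for every sensing distribution. Both theorems follow from the next statement, in which "poly" means $\operatorname{poly}(m/\eta_0)$.

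**Proposition 5.** *Assume $\mathbb E\|A\|_F^2\le md$. Let $0<\eta_0<1$, $1\le\nu\le m/\eta_0$ and $\beta=c\eta_0/(m\nu)$, where $c$ is a small absolute constant. Suppose $n\ge\operatorname{poly}\cdot\kappa^2dL^2$. Use either an independent reference sample of size $N=\operatorname{poly}\cdot d^3L^2$ or, when $\kappa=8/\tau$, the matrices $A_t$ themselves. With probability at least $1-\delta/2$, Algorithm 2 stops within $\operatorname{poly}\cdot dL$ moves. Writing $\bar q_t=x_t^T\bar Px_t$, its output satisfies*
$$\bar h:=\frac1n\sum_{t\in\mathcal I}\frac{\bar q_t}{1+\bar q_t}\le\frac{k+\eta_0}\nu,\qquad\operatorname{tr}(\bar P\Gamma)\le k+(1-\alpha)\nu+\eta_0.\tag{7}$$

The first bound says that few inliers lie far outside the ellipsoid defined by $\bar P$. The second limits the number of large directions of $\Gamma$ that a typical sensor sees.

*Proof.* The initial replacement affects no inlier, because an inlier has $\sqrt{q_t}\le1+\beta$ when $\Gamma=I$. Define the nonnegative potential
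$$F(\Gamma)=\frac1N\sum_i\log\det\frac{K_{A'_i}}\lambda+\frac\nu n\sum_t\log(1+q_t)+\tau(\operatorname{tr}\Gamma-\log\det\Gamma-d).$$
By Jensen's and Markov's inequalities, $F(I)\le F_0:=\operatorname{poly}\cdot L$ with probability at least $1-\delta/6$.

For a vector $v$, put $a_t=v^TP_tv$ and $b_t=\langle v,z_t\rangle^2$, so that $0\le b_t\le a_t$. For $r>0$, the rank-one formulas for determinants and inverses give
$$\begin{aligned}F(\Gamma+rvv^T)-F(\Gamma)&=\frac1N\sum_i\log(1+rv^TP_{A'_i}v)+\frac\nu n\sum_t\log\frac{1+r(a_t-b_t)}{1+ra_t}\\&\qquad+\tau r\|v\|^2-\tau\log(1+rv^T\Gamma^{-1}v)\\&\le r\,v^TBv-\frac\nu n\sum_t\frac{rb_t}{1+ra_t}-\tau\log(1+rv^T\Gamma^{-1}v).\end{aligned}\tag{8}$$

*Step 1: the possible iterates.* Each rank-one update has the form $\Gamma^{1/2}ww^T\Gamma^{1/2}$ with $\|w\|^2\le4/\tau$. The logarithms in (8) are built from terms $\log(1+w^TQw)$ with $0\preceq Q\preceq I$, and these are 1-Lipschitz in $w$. Also, $F(\Gamma)\le F_0$ implies $\tau\|\Gamma\|=O(F_0)$. So the new value of $F$ is $O(F_0/\sqrt\tau)$-Lipschitz in $w$.

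We round $w$ toward zero on a fixed lattice, fine enough to change $F$ by at most $\tau\beta^2/128$. There are at most $\exp(\operatorname{poly}\cdot dL)$ rounded vectors. Set
$$T=\lceil128F_0/(\tau\beta^2)\rceil+1,\qquad T'=\lceil16\kappa F_0/\beta^2\rceil+1.$$
Let $\mathcal G$ be the deterministic set of matrices reachable from $I$ by at most $T$ shrinks or lattice updates. Then $\log|\mathcal G|\le\operatorname{poly}\cdot d^2L^2$.

For an independent reference sample, let $\mathcal H\subseteq\mathcal G$ contain the matrices reachable by paths that inflate whenever the algorithm would, and that make at most $T'$ other moves. Inflation does not look at the data, so we may condition on the reference sample and regard $\mathcal H$ as fixed. When the $A_t$ serve as the reference sample, let $\mathcal H=\mathcal G$. In both cases, $\log|\mathcal H|\le\operatorname{poly}\cdot\kappa dL^2$.

*Step 2: concentration.* If $v^T(\bar P+\tau\Gamma^{-1})v=1$, then $v^TP_Av$ is at most $1/\tau$ and has mean at most one. Apply Theorem 4 on a $1/4$-net of this ellipsoid and take a union bound over $\mathcal G$. With probability at least $1-\delta/6$,
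$$\pm(B-\bar B)\preceq\beta(\bar P+\tau\Gamma^{-1})\qquad\text{for all }\Gamma\in\mathcal G.$$
When inflation does not apply, $\tau\Gamma^{-1}\preceq4B$. It follows that $\Gamma$ is then regular, and that
$$B\preceq(1+6\beta)\bar B,\qquad\bar B\preceq(1+6\beta)B.\tag{9}$$

Fix a regular $\Gamma\in\mathcal H$. Let $u_1,\dots,u_k$ be an orthonormal basis of $U$ that diagonalizes $\Pi\bar P\Pi$, with eigenvalues $p_i$. Put $v_i=u_i/\sqrt{p_i+\tau}$, so that $v_i^T\bar Bv_i=1$. We claim three bounds, valid for all admissible reports:
$$\frac1n\sum_t\frac{sa_t^2}{1+sa_t}\le2\beta\qquad\text{whenever }v^T\bar Bv\le2,\tag{10}$$
$$v_i^TGv_i\ge\frac1n\sum_{t\in\mathcal I}\frac{(v_i^T\bar Px_t)^2}{1+\bar q_t}-3\beta\qquad(i\le k),\tag{11}$$
$$h\le1-\alpha+\bar h+3\beta.\tag{12}$$

In (10), each summand is at most $a_t$ and has mean at most $8s\kappa=\beta$, by (6). It is also 1-Lipschitz in $a_t$. Since $\|\Gamma^{-1/2}v\|^2\le16/\tau$, it suffices to apply Theorem 4 on a net of size $\exp(\operatorname{poly}\cdot dL)$.

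For (11), write $z_t=A_tK_t^{-1/2}\phi(K_t^{-1/2}y_t)$, where $\phi(z)=z/\sqrt{1+\|z\|^2}$. The map $\phi$ is 1-Lipschitz and bounded by one, and an inlier has $\|K_t^{-1/2}(y_t-A_t^Tx_t)\|\le\beta$. So for $v=v_i$ and $t\in\mathcal I$,
$$b_t\ge X_t:=\frac{(v^TP_tx_t)^2}{1+x_t^TP_tx_t}-2\beta a_t.$$
The $X_t$ are independent, do not involve the reports, and satisfy $|X_t|\le a_t$. The key point is that Cauchy–Schwarz gives
$$\mathbb E\frac{(v^TP_Ax)^2}{1+x^TP_Ax}\ge\frac{(v^T\bar Px)^2}{1+x^T\bar Px}.$$
Thus the averaging effect of [1] survives normalization, under any sensing distribution. Outliers contribute nonnegative terms to $v^TGv$, so Theorem 4 yields (11).

For (12), an outlier contributes at most one to the sum defining $h$. An inlier contributes at most $2\beta+x_t^TP_tx_t/(1+x_t^TP_tx_t)$. Apply Jensen's inequality and Theorem 4.

Our bound on $n$ allows a union bound over all regular $\Gamma\in\mathcal H$, with total failure probability at most $\delta/6$.

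*Step 3: termination.* We bound each move before rounding. By (8), inflation changes $F$ by at most $\tau/4-\tau\log2\le-\tau/4$.

A shrink multiplies each $q_t$ by at most $1+\beta$. By concavity of $\log\det$, it changes $F$ by at most
$$-\frac\beta{1+\beta}\operatorname{tr}(B\Gamma)+\beta\nu h+\beta\tau d\le-\beta^2.$$

For a growth move, (8), (9), (10) and $b_t\le a_t$ bound the change by
$$s(1-\nu\,v^TGv+2\nu\beta)\le-\beta^2/(8\kappa).$$

Rounding keeps at least half of each decrease. Since $F\ge0$, induction shows that there are fewer than $T$ moves, of which fewer than $T'$ are not inflations, and that every iterate lies in $\mathcal H$.

*Step 4: the output.* For $x\in U$ with $\|x\|\le1$,
$$\sum_i(v_i^T\bar Px)^2=\sum_i\frac{p_i^2}{p_i+\tau}\langle u_i,x\rangle^2\ge x^T\bar Px-\tau.$$
Growth does not apply at the output, so (9) and (11) give
$$\nu(\bar h-\tau-3k\beta)\le\nu\sum_iv_i^TGv_i\le k(1+3\nu\beta)(1+6\beta).$$
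Hence $\nu\bar h\le k+O(k\nu\beta)$. Shrinking does not apply either, so (9) and (12) give
$$\operatorname{tr}(\bar P\Gamma)\le(1+6\beta)(1+\beta)(\nu h+2\beta)\le k+(1-\alpha)\nu+O(k\nu\beta).$$
The choice of $\beta$ proves (7). ∎

To use (7), let $\Delta=1/(K_A^{-1})_{mm}$, which is at least $\lambda$. When the columns of $A$ are i.i.d., the identity $\operatorname{tr}(P_A\Gamma)=m-\lambda\operatorname{tr}K_A^{-1}$ gives
$$\mathbb E[\lambda/\Delta]=1-\operatorname{tr}(\bar P\Gamma)/m.\tag{13}$$
We also need three Gaussian estimates, which are proved in Appendix A.

**Lemma 6.** *Assume Gaussian sensing. Let $\Gamma$ have eigenvalues $\mu_1\ge\dots\ge\mu_d$, and put $\theta=\lambda+\sum_{j\ge m}\mu_j$. Then:*

1. $\bar P\succeq\frac12(\Gamma+\theta I)^{-1}$.
2. $\Pr(\Delta\le z\theta)\le2\sqrt z$ *for $0<z<1$.*
3. *Condition (6) holds with $\kappa\le\operatorname{poly}(m/\beta)$.*

**Completing Theorem 2.** Take $\eta_0$ to be a small multiple of $\eta/m$, and set
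$$\nu=\frac{m-k-2\eta_0}{1-\alpha+\eta_0}.$$
Since $\alpha>k/m$, we have $1\le\nu\le m/\eta_0$. Simulate the reference sample and take $\kappa$ from Lemma 6.

By (7) and (13), $\mathbb E[\lambda/\Delta]\ge\eta_0/m$. By Lemma 6, the same mean is at most $\lambda/(z\theta)+2\sqrt z$. Taking $z=(\eta_0/4m)^2$ gives $\theta\le32\lambda(m/\eta_0)^3$. Since $\mu_j\le\theta$ for $j\ge m$, the first part of the lemma gives
$$\operatorname{dist}(x_t,W)^2\le4\theta\,\bar q_t.$$
So every inlier with $\bar q_t\le1/\eta_0$ is within $\operatorname{poly}(m/\eta)\sigma$ of $W$. By (7), the number of other inliers is at most $(1+\eta_0)(k+\eta_0)n/\nu$, which is bounded by the right side of (2). ∎

**Completing Theorem 3.** Take $\eta_0$ to be a small multiple of $\eta/m^2$, set $\kappa=8/\tau$ and $\nu=\sqrt{km/\alpha}$, and use the $A_t$ as the reference sample. Since $\alpha\nu\ge k$, (7) gives $\operatorname{tr}(\bar P\Gamma)\le\nu+\eta_0$.

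Let $A_t^-,y_t^-$ keep only the first $m-1$ measurements, and define
$$\hat x_t=\Gamma A_t^-\big(\lambda I+(A_t^-)^T\Gamma A_t^-\big)^{-1}y_t^-.$$
For a fresh $a\sim\mathcal D$, put $A=[A_t^-,a]$ and $y=(y_t^-,\langle a,x_t\rangle)$. The Schur complement formula gives
$$\frac{\langle a,x_t-\hat x_t\rangle^2}\Delta\le y^TK_A^{-1}y\le\Big(\sqrt{x_t^TP_Ax_t}+\beta\Big)^2.$$
So the prediction has the required accuracy whenever $\lambda/\Delta\ge\eta_0$ and $x_t^TP_Ax_t\le\eta_0^{-2}$.

Fix $\Gamma\in\mathcal G$. For an inlier with $\bar q_t\le1/\eta_0$, this event has probability at least $1-\operatorname{tr}(\bar P\Gamma)/m-2\eta_0$, by (13) and Markov's inequality. Its conditional probabilities given $A_t^-$ are independent across $t$, lie in $[0,1]$, and do not involve the reports. By Theorem 4, with probability at least $1-\delta/2$ their sum is within $\eta_0n$ of its mean for every $\Gamma\in\mathcal G$. At the output, (7) shows that this sum is at least
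$$\Big[\Big(\alpha-\frac k\nu\Big)\Big(1-\frac\nu m\Big)-O(m\eta_0)\Big]n.$$
Dividing by $\alpha n$ and using $\alpha>1/m$ proves the theorem. ∎

## 3 Conclusion

Giving each column its own random projection makes subspace learning possible even when most reports are false. With linearly many columns, the honest fraction $k/(m+k-1)$ separates efficient approximate recovery from the failure of all low-degree tests. Above $k/m$, one algorithm handles noise, ill-conditioned columns and arbitrary sensing distributions.

Three questions remain. For $k\ge2$ and $k/(m+k-1)<\alpha\le k/m$, we obtain any fixed accuracy, and we do not know whether high precision is possible there at logarithmic cost. We also do not know whether the factor $d^3$ in Theorem 3 can be made nearly linear. Finally, our inliers are fixed before the sensing matrices are drawn, and the threshold may change if the adversary can choose them afterwards.

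We have not optimized the polynomial factors or tested the algorithms numerically.

## Appendix A: Proving the Gaussian Estimates

Work in an eigenbasis of $\Gamma$, and let $r_1,\dots,r_d\in\mathbb R^m$ be the rows of $A$. Then $K=K_A=\lambda I+\sum_j\mu_jr_jr_j^T$.

**Part 1.** Changing the sign of a row leaves $K$ unchanged, so $\bar P$ is diagonal. Fix $i$. Choose a unit vector $w$ that is orthogonal to the rows $r_j$ with $j<m$, $j\ne i$, and depends only on those rows. Then $\langle r_i,w\rangle$ is standard normal and $\mathbb E\,w^TKw\le\mu_i+\theta$. Two applications of Cauchy–Schwarz give
$$\bar P_{ii}=\mathbb E\,r_i^TK^{-1}r_i\ge\mathbb E\frac{\langle r_i,w\rangle^2}{w^TKw}\ge\frac{(\mathbb E|\langle r_i,w\rangle|)^2}{\mathbb E\,w^TKw}\ge\frac{2/\pi}{\mu_i+\theta}.$$

**Part 2.** Write $A=[A^-,a]$, and let $Q$ project onto the orthogonal complement of the range of $\Gamma^{1/2}A^-$. The variational formula for a Schur complement gives $\Delta\ge\lambda+X$, where $X=\|Q\Gamma^{1/2}a\|^2$.

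Given $A^-$, the variable $X$ is a nonnegative Gaussian quadratic form with mean $\bar X=\operatorname{tr}(Q\Gamma)\ge\theta-\lambda$. Hence $\mathbb Ee^{-tX}\le(1+2t\bar X)^{-1/2}$. Markov's inequality with $t=1/(2z\bar X)$ gives $\Pr(X\le z\bar X)\le\sqrt{ez}$. Finally, $\Delta\le z\theta$ implies $X\le z\bar X$.

**Part 3.** Let $\Phi$ project onto the range of $A$. Since $K\succeq\mu_dA^TA$, we have $P_A\preceq\Phi/\mu_d$. For a fixed unit vector $w$, the variable $\omega=\|\Phi w\|^2$ has the $\operatorname{Beta}(\frac m2,\frac{d-m}2)$ law, as in [1], with $\omega=1$ if $m=d$. Therefore
$$\mathbb E\omega^p=\prod_{j=0}^{p-1}\frac{m+2j}{d+2j}\le p!\,(2m/d)^p,\qquad\mathbb E\omega^2\le3m^2/d^2.$$

Let $\Gamma$ be regular and $v^T\bar Bv\le1$. If $\mu_d\ge1/16$, then $\|v\|^2\le1/\tau$ gives $v^TP_Av\le16d\omega/\beta$.

Suppose instead that $\mu_d<1/16$. Regularity gives $\mu_d\bar P_{dd}\ge\tau/16$. By Part 2, $\operatorname{tr}K^{-1}\le m/(z\theta)$ outside an event of probability at most $2m\sqrt z$. On that event we use $\mu_d(P_A)_{dd}\le\Phi_{dd}$ and Cauchy–Schwarz. This gives
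$$\frac\tau{16}\le\frac{\mu_dm^2}{z\theta}+\frac{2m}d\big(2m\sqrt z\big)^{1/2}.$$
Take $z$ to be a small multiple of $\beta^4/m^6$. The last term is then at most $\tau/32$, so $\theta/\mu_d=O(m^8\beta^{-5}d)$.

Split $v=v_1+v_2$, with $v_1=\Gamma(\Gamma+\theta I)^{-1}v$ and $v_2=\theta(\Gamma+\theta I)^{-1}v$. Part 1 gives $v^T(\Gamma+\theta I)^{-1}v\le2$, so $v_1^T\Gamma^{-1}v_1\le2$ and $\|v_2\|^2\le2\theta$. Hence
$$v^TP_Av\le2v_1^T\Gamma^{-1}v_1+2\|\Phi v_2\|^2/\mu_d\le4+4(\theta/\mu_d)\,\omega.$$
In both cases $\mathbb E(v^TP_Av)^p\le p!\,M^p$ for some $1\le M=O(m^9\beta^{-5})$. So (6) holds with $\kappa=\min\{M^2,8/\tau\}$. ∎

## Appendix B: Bounding Low-Degree Tests

We prove (5). Let $H_j$ be the Hermite tensor of order $j$, normalized so that its coordinates in an orthonormal basis of symmetric tensors are orthonormal polynomials. Put $T_j(y)=\mathbb E_{\mathbb P}[H_j(Z)\mid y]$. Moment matching gives $T_1=T_2=T_3=0$. Since $Z$ is marginally Gaussian, Jensen's inequality gives
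$$\mathbb E\|T_j(y)\|^2\le\binom{km+j-1}j\le(km)^j.$$
Given $U$, the matrix $(I-UU^T)A$ is Gaussian and independent of $(Z,y)$. Therefore
$$\mathbb E_{\mathbb P}[H_j(A)\mid y,U]=(U\otimes I_m)^{\otimes j}\,T_j(y).$$

The reports are i.i.d., are independent of $U$, and have the same law under $\mathbb P$ and $\mathbb Q$. Expand $f$ in Hermite polynomials of the sensing matrices. The constant term has the same mean under both laws. Apply Cauchy–Schwarz to the remaining terms, and write each squared conditional mean using an independent copy $U'$ of $U$. This gives
$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le\operatorname{Var}_{\mathbb Q}f\cdot\sum_{(j_1,\dots,j_n)}\mathbb E\big(km\|U^TU'\|\big)^{j_1+\dots+j_n}.$$
The sum runs over nonzero tuples with total at most $D$ in which every nonzero entry is at least four. The number of such tuples with total $j$ is at most
$$\sum_{1\le i\le j/4}\binom ni\binom{j-1}{i-1}\le2^jn^{j/4}.$$
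Each entry of $U^TU'$ is distributed as a coordinate of a uniform unit vector, and so has $L^j$ norm at most $\sqrt{j/d}$. Bounding the spectral norm by the Frobenius norm gives $\mathbb E\|U^TU'\|^j\le(k\sqrt{D/d})^j$ for $4\le j\le D$. This proves (5) with $C=2k^2m$. ∎
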